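\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{thmtools,thm-restate}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\BW}{\mathbf{W}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\steer}{\mathrm{steer}}
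\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elementary Proof of the Implicit Bias of\\ Linear Equivariant Steerable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Zhu proved that gradient flow drives the predictor of a linear equivariant steerable network toward the direction of a group-invariant maximum-margin classifier. We give a short proof of their full theorem from calculus and linear algebra. It uses neither directional convergence of the parameters nor Karush--Kuhn--Tucker conditions. Instead, one differential inequality shows that the part of the first layer orthogonal to the max-margin direction is negligible. The same inequality gives a convergence rate, which is sharp for three or more layers.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An overparameterized network can separate its training data in many ways, and the training algorithm decides which separator is returned. For the exponential loss, this \textit{implicit bias} is often toward a maximum margin, both for linear models \citep{soudry2018} and for deep linear networks \citep{gunasekar2018,ji2019}.

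A bias can also be built into the architecture. \textit{Equivariant steerable networks} \citep{cohen2017} restrict each layer to maps that commute with a group action. \citet[Theorem~4.1]{chen2023} determined how the two biases combine for linear networks: once the loss falls below one, gradient flow leads the predictor toward the invariant classifier of largest margin, in a norm determined by the input representation. Their results on data augmentation and generalization are derived from this theorem.

Their proof rests on two substantial results about homogeneous networks. The first says that the normalized parameters converge, and is proved through Kurdyka--\L ojasiewicz inequalities in o-minimal structures \citep{ji2020}. The second says that the limit is a rescaled Karush--Kuhn--Tucker (KKT) point of a nonconvex margin problem \citep{lyu2020}. Yet the theorem concerns only the predictor, whose candidate limit solves a convex problem and is known in advance.

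In this work, we estimate the distance to that candidate directly. Let $R$ be the norm of all parameters of an $L$-layer network, and write the predictor as a vector acting on group-averaged inputs. The proof consists of three observations:
\begin{itemize}
\item the component of the predictor \textit{along} the max-margin direction is at least a constant times $R^L$, and $R\to\infty$;
\item the component of the first layer \textit{orthogonal} to that direction is $O(\sqrt R)$;
\item the remaining layers amplify this error by at most $O(R^{L-1})$, so the relative error tends to zero.
\end{itemize}
The argument takes about a page and invokes no earlier theorem on training dynamics.

Two of its ingredients are borrowed. The monotone smoothed margin is due to \citet{lyu2020}, and the idea of tracking the orthogonal part of the first layer is due to \citet{ji2019}. Section~\ref{sec:related} explains what we add to them.

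\section{Related work}
\label{sec:related}

\textbf{Implicit biases.} \citet{soudry2018} identified the max-margin bias of gradient descent for linear predictors. \citet{gunasekar2018} treated linear fully-connected and convolutional networks under convergence hypotheses on the trajectory, and \citet{nacson2019} studied more general losses and margin rates. For gradient flow on linear fully-connected networks with loss below one, \citet{ji2020} deduced convergence to the max-margin direction from their general theory. \citet{yun2021} gave another derivation through a tensor formulation.

\textbf{Equivariant neural networks.} Group convolutional and steerable networks were introduced by \citet{cohen2016,cohen2017}. In the linear setting, \citet{lawrence2022} analyzed the implicit bias of group convolutional networks, and \citet{duan2025} compared hard-wired invariance, data augmentation and regularization for the square loss.

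\textbf{Comparison to \citet{chen2023}.} The model, the theorem and the factorization in Proposition~\ref{prop:factor} are theirs. They obtain the theorem by transferring KKT conditions from the limiting parameters to the predictor. One could avoid o-minimality in their argument by applying this transfer to every limit point, using \citet[Theorem~4.4]{lyu2020}. That route still has to construct approximate KKT points near each limit point and pass to the limit under a constraint qualification. We need neither step. From the theory of homogeneous networks we keep only the growth estimates in \citet[Theorem~4.1]{lyu2020}, which we prove again in two displayed lines.

\textbf{Comparison to \citet{ji2019}.} Their Section~2.2 is the closest argument to ours. For fully-connected networks, they differentiate the squared norm of the orthogonal part of the first layer, and split each margin into parallel and orthogonal terms. We do the same. They then show that the derivative is \textit{nonpositive} when the orthogonal part of the predictor is large. This requires generic data whose support vectors span the input space. To apply it, they prove that the layers become aligned and nearly of rank one, using a matrix conservation law for unconstrained layers. Neither tool is available in the present generality: averaged data lie in a proper subspace for every nontrivial action, and the later layers use arbitrary families of intertwiners. Our observation is that the sign of the derivative is not needed. On every separable data set, the derivative is at most a constant times the loss, and margin monotonicity makes this bound sufficient.

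\section{Background and problem setup}
\label{sec:background}

We recall the setting of \citet{chen2023}. All norms are Euclidean (Frobenius for matrices), a dot denotes a time derivative, and $\propto$ means equality up to a positive factor.

\subsection{Group actions and averaging}

Let a finite group $G$ act on $\CX_0=\R^{d_0}$ through a representation $\rho_0$, and write $g$ for the matrix $\rho_0(g)$. The action is \textit{unitary} if $g^\top=g^{-1}$ for all $g$; we assume this only where stated. Define
\begin{align}
\CA\coloneqq\frac1{|G|}\sum_{g\in G}g,\qquad
\overline{\bx}\coloneqq\CA\bx,\qquad
\R^{d_0}_G\coloneqq\{\bbeta\in\R^{d_0}: g^\top\bbeta=\bbeta,\ \forall g\in G\}.
\end{align}
Thus $\bbeta\in\R^{d_0}_G$ exactly when $\bx\mapsto\ip{\bx}{\bbeta}$ is $G$-invariant. Reindexing the sum gives $g\CA=\CA g=\CA$. Hence $\CA^2=\CA$, and $\CA^\top$ maps into $\R_G^{d_0}$ and fixes each of its elements. We denote by $\Pi$ the orthogonal projection onto $\mathrm{Range}(\CA)$.

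\subsection{Linear steerable networks}

Fix representations $(\CX_l,\rho_l)$, $l\in[L]\coloneqq\{1,\dots,L\}$, with $\CX_L=\R$ and $\rho_L$ trivial. An \textit{intertwiner} from $\CX_{l-1}$ to $\CX_l$ is a linear map $\psi$ with $\psi\rho_{l-1}(g)=\rho_l(g)\psi$ for all $g$. A linear steerable network is a composition
\begin{align}
f_\steer(\,\cdot\,;\BW)=\Psi_L\circ\dots\circ\Psi_1,\qquad
\Psi_l=\sum_{j=1}^{N_l}w_l^j\psi_l^j,
\end{align}
where the $\psi_l^j:\CX_{l-1}\to\CX_l$ are fixed intertwiners, and $\BW=[\bw_l]_{l=1}^L$ collects the trainable coefficients $\bw_l=(w_l^j)_j$. Since $\rho_L$ is trivial, $f_\steer$ is $G$-invariant. Only the first layer is restricted further.

\begin{assumption}
\label{assump:lifting}
The space $\CX_1=(\R^{d_1})^G$ carries the regular representation $(\rho_1(g)\bv)(h)=\bv(g^{-1}h)$, and $\Psi_1$ is the lifting map $(\Psi_1\bx)(g)=\bw_1^\top g^{-1}\bx$ with $\bw_1\in\R^{d_0\times d_1}$.
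\end{assumption}

\begin{restatable}{proposition}{PropFactor}
\label{prop:factor}
Under Assumption~\ref{assump:lifting}, there is a multilinear map $M$ with values in $\R^{d_1}$ such that
\[
f_\steer(\bx;\BW)=\ip{\overline{\bx}}{\bgamma}=\ip{\bx}{\CA^\top\bgamma},
\qquad \bgamma\coloneqq\bw_1M(\bw_2,\dots,\bw_L).
\]
\end{restatable}

The predictor computed by the network is therefore $\bbeta_\steer\coloneqq\CA^\top\bgamma$. Complete proofs of this and all later statements are in the appendix.

\subsection{Binary classification and gradient flow}

Given data $S=\{(\bx_i,y_i):i\in[n]\}\subset\R^{d_0}\times\{\pm1\}$, the network is trained by gradient flow on the exponential loss,
\begin{align}
\label{eq:flow}
\dot\BW=-\nabla\CL(\BW),\qquad
\CL(\BW)\coloneqq\sum_{i=1}^n\exp\bigl(-y_if_\steer(\bx_i;\BW)\bigr).
\end{align}
Along the flow, $\dot\CL=-\|\dot\BW\|^2$. By Cauchy--Schwarz, $\|\BW(t)-\BW(0)\|^2\le t\,\CL(\BW(0))$, so the solution exists for all $t\ge0$.

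\begin{assumption}
\label{assump:loss}
There is a time $t_0$ at which $\CL(\BW(t_0))<1$.
\end{assumption}

\section{Implicit bias of linear steerable networks}
\label{sec:main}

We can now state Theorem~4.1 of \citet{chen2023}, with its original hypotheses and conclusions.

\begin{restatable}{theorem}{ThmMain}
\label{thm:main}
Suppose that Assumptions~\ref{assump:lifting} and~\ref{assump:loss} hold, and let $\bbeta_\steer(t)$ be the predictor along the flow \eqref{eq:flow}.
\begin{enumerate}[(a)]
\item As $t\to\infty$, $\bbeta_\steer(t)/\|\bbeta_\steer(t)\|$ converges to a vector $\bbeta^\infty_\steer\propto\CA^\top\bgamma^*$, where
\[
\bgamma^*=\arg\min_{\bv\in\R^{d_0}}\|\bv\|^2
\quad\text{s.t.}\quad y_i\ip{\overline{\bx}_i}{\bv}\ge1,\ \forall i\in[n].
\]
For a unitary action, $\bbeta^\infty_\steer\propto\bgamma^*$.
\item The problem
\[
\min_{\bbeta\in\R^{d_0}_G}\|\Pi\bbeta\|^2
\quad\text{s.t.}\quad y_i\ip{\bx_i}{\bbeta}\ge1,\ \forall i\in[n]
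\]
has a unique minimizer $\bbeta^*$, and $\bbeta^\infty_\steer\propto\bbeta^*$. For a unitary action, the objective may be replaced by $\|\bbeta\|^2$, so $\bbeta^\infty_\steer$ has the largest $L^2$-margin of any invariant linear predictor.
\end{enumerate}
\end{restatable}

The central estimate of the proof is
\begin{align}
\label{eq:central}
\frac{d}{dt}\|Q\bw_1\|^2\le 2n\CL,\qquad t\ge t_0,
\end{align}
where $Q$ is the orthogonal projection onto $(\bgamma^*)^\perp$. The norm $\|\BW\|$ grows at a speed of at least a constant times $\CL$. Comparing the two speeds gives $\|Q\bw_1\|^2=O(\|\BW\|)$.

\begin{remark}
The proof uses only that $M$ is continuously differentiable and positively homogeneous of degree $L-1$. It never examines the later layers individually, and it makes no claim about the limiting direction of $\BW$.
\end{remark}

\begin{remark}
Linear fully-connected networks are included by taking $G=\{e\}$. We thus also obtain an elementary proof that their predictor converges to the max-margin direction \citep{ji2020,yun2021}, with no condition on the support vectors.
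\end{remark}

\section{Rate of convergence}
\label{sec:rate}

\citet{chen2023} name the asymptotic nature of Theorem~\ref{thm:main} as a limitation. The estimates in our proof also quantify the convergence.

\begin{restatable}{corollary}{CorRate}
\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, as $t\to\infty$,
\[
\left\|\frac{\bbeta_\steer(t)}{\|\bbeta_\steer(t)\|}-\bbeta^\infty_\steer\right\|=
\begin{cases}
O\bigl(\sqrt{\log\log t/\log t}\,\bigr), & L=2,\\
O\bigl((\log t)^{-1/L}\bigr), & L\ge3.
\end{cases}
\]
The constants depend on the data, the architecture and the initialization.
\end{restatable}

For $L\ge3$, the following example shows that this order cannot be improved in general.

\begin{example}
Take $G=\{e\}$, $d_0=2$, and a fully-connected network with hidden widths one. Let $S=\{((1,0)^\top,+1)\}$ and start with every weight equal to $1$, so that $\CL=e^{-1}<1$. The second entry of $\bw_1$ never moves. By symmetry, the other $L$ weights share a value $s(t)\ge1$ with $\dot s=s^{L-1}e^{-s^L}$. The derivative
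\[
\frac{d}{dt}e^{s^L/2}=\frac L2\,s^{2L-2}e^{-s^L/2}
\]
is bounded, so $s=O((\log t)^{1/L})$. Since $\bbeta_\steer\propto(s,1)^\top$, its direction is at distance at least $(1+s^2)^{-1/2}=\Omega((\log t)^{-1/L})$ from the limit $(1,0)^\top$.
\end{example}

\section{Conclusion and future work}

The implicit bias of linear steerable networks follows from a lower bound on the margin and an upper bound on the orthogonal part of one layer. These two estimates replace the general convergence theory for homogeneous networks, and they yield a rate as well.

The argument depends on Assumption~\ref{assump:lifting}, which makes the first factor of the predictor an unconstrained matrix. It would be useful to find an analogue of \eqref{eq:central} for structured first layers, or for gradient descent with a finite step size. We also leave open whether the factor $\log\log t$ is needed when $L=2$.

\appendix

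\section{Proofs in Section~\ref{sec:background}}

\PropFactor*

\begin{proof}
The network is linear and invariant in $\bx$, so $f_\steer(\bx;\BW)=f_\steer(\overline{\bx};\BW)$. Since $g^{-1}\overline{\bx}=\overline{\bx}$, the first layer sends $\overline{\bx}$ to the constant function on $G$ with value $\bw_1^\top\overline{\bx}$. On the constant function with value $\bv\in\R^{d_1}$, the remaining layers return a number that is linear in each of $\bv,\bw_2,\dots,\bw_L$. Write this number as $\ip{\bv}{M(\bw_2,\dots,\bw_L)}$ and set $\bv=\bw_1^\top\overline{\bx}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\ThmMain*

Put $\bz_i\coloneqq y_i\overline{\bx}_i$ and $K\coloneqq\{\bv\in\R^{d_0}:\ip{\bz_i}{\bv}\ge1,\ \forall i\in[n]\}$. By Proposition~\ref{prop:factor},
\[
\CL=\sum_{i=1}^n e^{-\ip{\bz_i}{\bgamma}},\qquad \bgamma=\bw_1M.
\]
The following lemma contains all the analysis of the flow.

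\begin{lemma}
\label{lemma:main}
The set $K$ has a unique point $\bgamma^*$ of least norm, and there are scalars $a(t)>0$, $t\ge t_0$, such that $\bgamma(t)/a(t)\to\bgamma^*$.
\end{lemma}

\begin{proof}
Let $t\ge t_0$ throughout, and define
\[
R\coloneqq\|\BW\|,\qquad
q\coloneqq\log\frac1\CL,\qquad
\br\coloneqq\sum_{i=1}^n e^{-\ip{\bz_i}{\bgamma}}\bz_i .
\]
The loss is nonincreasing and bounds each of its terms, so
\begin{align}
\label{eq:margin}
\ip{\bz_i}{\bgamma}\ge q\ge q(t_0)>0,\qquad\forall i\in[n].
\end{align}
In particular, $R>0$ and $\bgamma/q\in K$. Thus $K$ is a nonempty closed convex set that excludes $0$, and it has a unique point $\bgamma^*\ne0$ of least norm.

\textbf{Step 1: growth of the margin} (after \citealp{lyu2020}). The vector $\bgamma$ is homogeneous of degree $L$ in $\BW$. Euler's identity and \eqref{eq:margin} give
\begin{align}
\label{eq:radial}
R\dot R=-\ip{\BW}{\nabla\CL}=L\ip{\br}{\bgamma}\ge L\CL q>0.
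\end{align}
So $R$ increases. Moreover $R\to\infty$: if $R$ were bounded, then $\CL$ would be bounded away from zero, hence so would $R\dot R$, which is impossible for bounded $R$. Next, by Cauchy--Schwarz and \eqref{eq:radial},
\begin{align}
\frac{\dot q}{q}=\frac{\|\dot\BW\|^2}{\CL q}\ge\frac{\dot R^2}{\CL q}\ge L\frac{\dot R}{R}.
\end{align}
Hence $q/R^L$ is nondecreasing. Let $c>0$ be its value at $t_0$. Using \eqref{eq:radial} once more,
\begin{align}
\label{eq:growth}
q\ge cR^L,\qquad \dot R\ge Lc\,R^{L-1}\CL .
\end{align}

\textbf{Step 2: the orthogonal part of the first layer.} Let $Q$ be the orthogonal projection onto $(\bgamma^*)^\perp$, and write $\bgamma=a\bgamma^*+Q\bgamma$. Every $\bv\in K$ satisfies $\ip{\bv}{\bgamma^*}\ge\|\bgamma^*\|^2$, because $\|\bgamma^*+\epsilon(\bv-\bgamma^*)\|^2$ is minimized over $\epsilon\in[0,1]$ at $\epsilon=0$. Taking $\bv=\bgamma/q$ yields
\begin{align}
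\label{eq:a}
a\ge q.
\end{align}
Set $s_i\coloneqq\ip{\bz_i}{Q\bgamma}$. Since $se^{-s}\le1$ for all real $s$, and $a\ip{\bz_i}{\bgamma^*}\ge a\ge q$,
\begin{align}
\label{eq:key}
\ip{\br}{Q\bgamma}=\sum_{i=1}^n e^{-a\ip{\bz_i}{\bgamma^*}}\,s_ie^{-s_i}\le ne^{-q}=n\CL .
\end{align}
The first layer evolves by $\dot\bw_1=\br M^\top$. Therefore, by \eqref{eq:key} and \eqref{eq:growth},
\begin{align}
\label{eq:orthogonal}
\frac{d}{dt}\|Q\bw_1\|^2=2\ip{Q\bw_1}{\br M^\top}=2\ip{\br}{Q\bgamma}
\le2n\CL\le\frac{2n}{Lc}\,\frac{\dot R}{R^{L-1}}.
\end{align}
As $R\ge R(t_0)$ and $\dot R>0$, integration gives $\|Q\bw_1\|^2=O(R)$.

\textbf{Step 3: the predictor.} By multilinearity, $\|M\|\le CR^{L-1}$ for a constant $C$. By \eqref{eq:a} and \eqref{eq:growth}, $a\ge cR^L$. Hence
\begin{align}
\label{eq:error}
\left\|\frac{\bgamma}{a}-\bgamma^*\right\|=\frac{\|Q\bw_1M\|}{a}
\le\frac Cc\,\frac{\|Q\bw_1\|}{R}=O(R^{-1/2}),
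\end{align}
which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part (a).} By Lemma~\ref{lemma:main}, $\bbeta_\steer/a=\CA^\top\bgamma/a\to\CA^\top\bgamma^*$. This limit is nonzero, since
\begin{align}
\label{eq:feasible}
y_i\ip{\bx_i}{\CA^\top\bgamma^*}=\ip{\bz_i}{\bgamma^*}\ge1,\qquad\forall i\in[n].
\end{align}
Normalizing shows that $\bbeta_\steer^\infty$ exists and is a positive multiple of $\CA^\top\bgamma^*$.

\textbf{Part (b).} Both $\CA$ and $\Pi$ are projections onto $\mathrm{Range}(\CA)$, so $\CA\Pi=\Pi$ and $\Pi\CA=\CA$. Transposing,
\begin{align}
\Pi\CA^\top=\Pi,\qquad \CA^\top\Pi=\CA^\top .
\end{align}
Each $\bz_i$ lies in $\mathrm{Range}(\CA)$, so $\Pi\bgamma^*\in K$, and minimality forces $\Pi\bgamma^*=\bgamma^*$. The vector $\CA^\top\bgamma^*\in\R_G^{d_0}$ is feasible for the problem in (b) by \eqref{eq:feasible}, and its objective value is $\|\Pi\CA^\top\bgamma^*\|^2=\|\bgamma^*\|^2$.

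Now let $\bbeta$ be any feasible point. Then $\bbeta=\CA^\top\bbeta=\CA^\top\Pi\bbeta$, so $\ip{\bz_i}{\Pi\bbeta}=y_i\ip{\bx_i}{\bbeta}\ge1$ for all $i$. Thus $\Pi\bbeta\in K$ and $\|\Pi\bbeta\|\ge\|\bgamma^*\|$. Equality requires $\Pi\bbeta=\bgamma^*$, and then $\bbeta=\CA^\top\bgamma^*$. The unique minimizer is therefore $\bbeta^*=\CA^\top\bgamma^*$.

\textbf{Unitary actions.} If $g^\top=g^{-1}$ for all $g$, then the projection $\CA$ is symmetric, so $\CA^\top=\CA=\Pi$. Hence $\CA^\top\bgamma^*=\bgamma^*$, and $\Pi\bbeta=\bbeta$ for all $\bbeta\in\R^{d_0}_G$. These are the remaining claims of (a) and (b).
\end{proof}

\section{Proofs in Section~\ref{sec:rate}}

\CorRate*

\begin{proof}
We keep the notation of Lemma~\ref{lemma:main}. Integrating \eqref{eq:orthogonal} gives $\|Q\bw_1\|^2=O(\log R)$ for $L=2$, and $\|Q\bw_1\|^2=O(1)$ for $L\ge3$. The map $\bv\mapsto\CA^\top\bv/\|\CA^\top\bv\|$ is Lipschitz near $\bgamma^*$. By \eqref{eq:error}, the directional error is thus $O(\sqrt{\log R}/R)$ and $O(1/R)$ in the two cases.

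Both bounds decrease for large $R$, so it remains to show that $R=\Omega((\log t)^{1/L})$. This growth is known \citep[Theorem~4.3]{lyu2020}, and it follows directly from \eqref{eq:growth}. Indeed, with $\kappa\coloneqq LcR(t_0)^{L-1}$,
\[
\frac{d}{dt}\frac1\CL=\frac{\|\dot\BW\|^2}{\CL^2}\ge\frac{\dot R^2}{\CL^2}\ge\kappa^2 .
\]
Together with \eqref{eq:margin}, this gives
\[
\log\bigl(\kappa^2(t-t_0)\bigr)\le q\le\ip{\bz_1}{\bgamma}\le C\|\bz_1\|R^L,\qquad t>t_0.\qedhere
\]
\end{proof}

\end{document}
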